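\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[centering,textwidth=15cm,textheight=22cm]{geometry}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CutP}{\textsc{Cut}^\square}
\newcommand{\MC}{\textsc{MaxCut}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mypar}{\subsection*}

\title[Facets of Cut Polytopes of $k$-connected Graphs]
{The Minimum Number of Facets of Cut Polytopes of $k$-connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For every fixed $k$, we show that the minimum number of facets of the cut
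polytope of a $k$-connected graph on $n$ nodes is $\Theta(n^{t_k})$, where
$t_k=2^{k-1}-\binom k2$. The exponents are $1,1,1,2,6,17,43,\dots$, so
descriptions of linear size in the edge variables exist only up to connectivity
three. For $k=1$ the minimum is $2(n-1)$, and it is attained precisely by the
simple cut polytopes. We also prove that cut polytopes of $5$-connected
$K_6$-minor-free graphs have superpolynomially many facets.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The polyhedral approach to the NP-hard \MC{} problem replaces the search for a
heaviest cut by a linear program. Its feasible region is the \emph{cut polytope}
$\CutP(G)\subseteq\R^E$ of the graph $G=(V,E)$, whose vertices are the incidence
vectors of the cuts of $G$. This polytope is full-dimensional. Hence the number
of inequalities needed to describe it in the edge variables is its number of
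facets, which we denote by $\varphi(G)$.

Short descriptions are available for graphs that are glued together from small
pieces. Barahona \cite{Bar83} proved that gluing two graphs along a clique on at
most three nodes, while keeping the edges of that clique, creates no new facets.
Barahona and Mahjoub \cite{BM86} described the cut polytopes of $K_5$-minor-free
graphs. Chimani, Juhnke-Kubitzke, Nover, and R\"omer \cite{CJNR19} applied
clique-sums to $K_{3,3}$-minor-free graphs.\footnote{As printed,
\cite[Theorem~3.3]{CJNR19} lists only triangle and $K_5$ inequalities for maximal
$K_{3,3}$-minor-free graphs. The inequalities of longer induced cycles have to
be added, as the octahedron shows. We do not use that theorem.} They also proved
that $\CutP(G)$ is simple exactly if $G$ has no $C_4$-minor. They point out that
Barahona's theorem rests on $\CutP(K_k)$ being a simplex for $k\le3$, and they
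ask what can be said about $4$-sums \cite[Question~2]{CJNR19}.

Graphs assembled by Barahona's theorem have separators with at most three nodes.
This leads to the problem studied here: how few facets can a cut polytope have
if small separators are forbidden?

Some data come from the graph $K^+_{k,m}$, which consists of a $k$-clique and
$m$ pairwise non-adjacent \emph{outer} nodes, each joined to the whole clique.
In their computational study, Deza and Dutour Sikiri\'c \cite[Table~2]{DD16} list
the facet numbers $4m$, $12m+4$, and $8(8m^2-3m+2)$ for $k=2,3,4$. For the
related Bell polytopes, Zambrini Cruzeiro and Gisin \cite{ZG26} recently
determined how many settings of one party a facet can involve when the scenario
of the other party is fixed. These results concern specific families. The known
bounds on extension complexity apply to all graphs with a large clique minor
\cite{FMPTW15,AT15}, but fixed connectivity does not force such minors to grow.
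We are not aware of an earlier superlinear lower bound on $\varphi(G)$ that holds
for all graphs of some fixed connectivity.

\mypar{Contribution and organization}
Our main result, Theorem~\ref{thm:main}, states that for every fixed $k\ge1$,
\[
\min\{\varphi(G): G\text{ is $k$-connected},\ |V(G)|=n\}=\Theta(n^{t_k}),
\qquad t_k=2^{k-1}-\binom k2 .
\]
The polytope $\CutP(K_k)$ has $2^{k-1}$ vertices and dimension $\binom k2$. Thus
$t_k-1$ measures how far it is from being a simplex. By the theorem, this
quantity governs all $k$-connected graphs, whether or not they are clique-sums.

Section~\ref{sec:prelim} fixes notation and states the results that we quote.

In Section~\ref{sec:supports}, we count facets through the node sets on which
they depend. We show that the simple cut polytopes are exactly the minimizers for
$k=1$, and that $\varphi(G)\ge\binom n2$ for every $4$-connected graph. We also
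analyze $K^+_{k,m}$, which provides the upper bound. This last part is a
counterpart of the result in \cite{ZG26}.

The lower bound for $k\ge5$ requires most of the work. In
Section~\ref{sec:structure}, we find three configurations, one of which occurs on
every large node set of a $k$-connected graph. This is related to theorems on
unavoidable minors \cite{OOT93,CDOV09}, and most closely to the theorem of Geelen
and Joeris \cite{GJ16}. Our counting argument needs an additional feature: the
prescribed nodes have to stay single nodes instead of being absorbed into branch
sets.

Section~\ref{sec:main} combines the two parts. There we also show that
$\varphi(G)$ grows faster than every polynomial on $5$-connected $K_6$-minor-free
graphs.

\section{Preliminaries}\label{sec:prelim}

We use \cite{Die18} as a general reference for graphs and \cite{DL10} for cut
polytopes. We write $[k]=\{1,\dots,k\}$.

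\mypar{Graphs}
Graphs are finite and simple, and parallel edges arising in a contraction are
merged. A graph is \emph{$k$-connected} if it has more than $k$ nodes and stays
connected after the removal of any fewer than $k$ nodes. A node set is
\emph{connected} if it is non-empty and induces a connected subgraph. Two
disjoint node sets are \emph{adjacent} if an edge joins them. A path may consist
of a single node.

A \emph{fan} of size $d$ from a node $r$ consists of $d$ paths of positive length,
its \emph{legs}, that start in $r$ and are otherwise disjoint. Their last nodes
are the \emph{ends} of the fan. It is a fan \emph{to} a set $W$ if every leg meets
$W$ precisely in its last node. We need Perfect's form of Menger's theorem.

\begin{lem}[see \cite{Per68}]\label{lem:fan}
Let $G$ be $k$-connected, $|W|\ge k$, $r\notin W$, and $0\le d\le d'\le k$. For
every fan $F$ of size $d$ from $r$ to $W$, there is a fan of size $d'$ from $r$ to
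$W$ whose ends include those of $F$.
\end{lem}

A \emph{separation} is a pair $(A,B)$ with $A\cup B=V$ and no edge between
$A\setminus B$ and $B\setminus A$. Its \emph{separator} is $A\cap B$ and its
\emph{order} is $|A\cap B|$. We write $(A,B)\le(A',B')$ if $A\subseteq A'$ and
$B\supseteq B'$. Menger's theorem, applied in $G[B\cap A']$, gives the following.

\begin{lem}\label{lem:menger}
Let $(A,B)\le(A',B')$ and $w\ge0$. Then $G[B\cap A']$ contains $w$ disjoint paths
between the two separators, or there is a separation $(C,D)$ of order less than
$w$ with $(A,B)\le(C,D)\le(A',B')$.
\end{lem}

A \emph{tangle} of order $\theta$ is a set $\cT$ of separations of order less than
$\theta$ with two properties. For every separation $(A,B)$ of order less than
$\theta$, it contains $(A,B)$ or $(B,A)$. Moreover,
$G[A_1]\cup G[A_2]\cup G[A_3]\ne G$ for any three, not necessarily distinct,
members $(A_i,B_i)$. A \emph{model} of a graph $H$ in $G$ assigns disjoint
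connected \emph{branch sets} to the nodes of $H$ such that adjacent nodes receive
adjacent sets. The next theorem is due to Marx, Seymour, and Wollan; we have
interchanged rows and columns.

\begin{thm}[see {\cite[1.2]{MSW17}}]\label{thm:grid}
For all $1\le p\le g$ there is a $\theta$ such that the following holds. Let $\cT$
be a tangle of order at least $\theta$ in $G$. Let $S$ be a set of $p$ nodes such
that no $(A,B)\in\cT$ of order less than $p$ has $S\subseteq A$. Then $G$ contains
a model of the $g\times g$ grid such that
\begin{enumerate}[(i)]
\item each of the first $p$ branch sets of the first row contains a node of $S$;
\item for no $(A,B)\in\cT$ of order less than $g$ does $A$ contain all branch sets
of a column.
\end{enumerate}
\end{thm}

\mypar{Cut Polytopes}
We encode cuts by vectors $s\in\{\pm1\}^V$, so that $x_{uv}=(1-s_us_v)/2$. Affine
functions on $\R^E$ then correspond bijectively to the members of the space
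$\cQ(G)$ of functions
\[
f(s)=c+\sum_{uv\in E}a_{uv}s_us_v,\qquad s\in\{\pm1\}^V .
\]
Valid inequalities correspond to the non-negative members of $\cQ(G)$, which form
a pointed cone. If $E\neq\emptyset$, the facets of $\CutP(G)$ correspond to the
extreme rays of this cone. We call their generators \emph{facet functions}.

The \emph{support} of a facet is the set of nodes $v$ such that its facet function
depends on $s_v$. These are the nodes incident with an edge of non-zero
coefficient. We say that a node set is \emph{covered} in $G$ if it is contained
in the support of a facet. Since $\CutP(G)$ is bounded, the two nodes of any edge
form a covered set.

A \emph{bicycle odd wheel} consists of an odd cycle and two further nodes that are
adjacent to each other and to all nodes of the cycle.

\begin{thm}[see {\cite[Section~3 and Theorem~2.3]{BM86}}]\label{thm:BM}
\leavevmode
\begin{enumerate}[(i)]
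\item If $C$ is an induced cycle of $G$ and $e\in E(C)$, then
$x_e\le\sum_{e'\in E(C)\setminus\{e\}}x_{e'}$ defines a facet of $\CutP(G)$.
\item If $F$ is the edge set of a bicycle odd wheel that is a spanning, not
necessarily induced, subgraph of $G$, then $\sum_{e\in F}x_e\le2(|V|-2)$ defines a
facet of $\CutP(G)$.
\end{enumerate}
\end{thm}

\section{Supports of Facets}\label{sec:supports}

In this section, we relate covered sets to the number of facets. This settles
the lower bound for $k\le4$ and the upper bound for all $k$.

\begin{lem}\label{lem:count}
If $U$ is the support of a facet, then at least $2^{|U|-1}$ facets have support
$U$. Consequently, for every $t\ge1$, the number of covered $t$-sets is at most
$\varphi(G)$.
\end{lem}

\begin{proof}
Let $f$ be a facet function with support $U$. The edges with non-zero coefficient
form a connected graph on $U$. Otherwise $f$ would be the sum of two non-constant
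members of $\cQ(G)$ in disjoint sets of variables, and shifting a constant from
one to the other would make both non-negative.

Replacing $s_v$ by $-s_v$ for some of the nodes $v$, known as switching, maps
facet functions to facet functions. By connectivity it produces $2^{|U|-1}$
distinct functions from $f$. They have the same positive constant term, so they
define distinct facets. The second claim follows from
$\binom{|U|}{t}\le2^{|U|-1}$.
\end{proof}

As a first consequence, the simple cut polytopes classified in \cite{CJNR19}
solve our extremal problem for $k=1$.

\begin{prop}\label{prop:simple}
Let $G$ be connected with $n\ge2$ nodes. Then $\varphi(G)\ge2(n-1)$, with equality
if and only if $\CutP(G)$ is simple.
\end{prop}

\begin{proof}
Every edge lies in a support, so the incidence graph between nodes and supports
is connected. Summing over all distinct supports $U$, we get
\[
\varphi(G)\ge\sum_U2^{|U|-1}\ge2\sum_U(|U|-1)\ge2(n-1).
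\]
In case of equality, all supports have at most three nodes and the incidence
graph is a tree. The latter forces every cycle of $G$ into a single support. So
all cycles are triangles, $G$ is $C_4$-minor-free, and $\CutP(G)$ is simple by
\cite[Theorem~4.3]{CJNR19}.

Conversely, let $\CutP(G)$ be simple. By \cite[Lemma~4.2 and
Theorem~4.3]{CJNR19}, $G$ is a $1$-sum of, say, $a$ edges and $b$ triangles. Its
cut polytope is the product of $a$ segments and $b$ tetrahedra, which has
$2a+4b=2(n-1)$ facets.
\end{proof}

The next lemma allows us to look for facets in smaller graphs. Note that it does
not permit the deletion of edges.

\begin{lem}\label{lem:minor}
Let $H$ arise from $G$ by repeatedly deleting nodes outside a set $T$ and
contracting edges that are not incident with $T$. If $T$ is covered in $H$, then
it is covered in $G$.
\end{lem}

\begin{proof}
It suffices to treat one operation. Define a linear map
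$\rho\colon\cQ(G)\to\cQ(H)$ by averaging over $s_v$ if $v$ is deleted, and by
setting $s_u=s_v$ if $uv$ is contracted. This map preserves non-negativity and
creates no dependence on a node of $T$.

Let $g$ be a facet function of $H$ whose support contains $T$. It has a
non-negative preimage $f$. For a deletion take $f=g$. For a contraction take any
preimage and add a large multiple of $1-s_us_v$. Write $f$ as a sum of facet
functions $f_i$ of $G$. As $g$ is extreme, some $\rho(f_i)$ is a positive multiple
of $g$. This $f_i$ depends on all nodes of $T$.
\end{proof}

We now identify the source of the exponent $t_k$. The function $q$ in the proof
of (ii) is a well-known hypermetric simplex facet of $\CutP(K_k)$, see
\cite{DL10}.

\begin{prop}\label{prop:split}
\leavevmode
\begin{enumerate}[(i)]
\item For $k,m\ge1$, the support of any facet of $\CutP(K^+_{k,m})$ contains at
most $t_k$ outer nodes.
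\item For $k\ge4$, the set of all outer nodes of $K^+_{k,t_k}$ is covered.
\end{enumerate}
\end{prop}

\begin{proof}
Denote the variables of the clique by $s=(s_1,\dots,s_k)$ and those of the outer
nodes by $y_j$. Every member of $\cQ(K^+_{k,m})$ has the form
$Q(s)+\sum_jy_j\ell_j(s)$, with $Q\in\cQ(K_k)$ and linear forms $\ell_j$. It is
non-negative if and only if $Q\ge\sum_j|\ell_j|$.

(i) Let $f=Q+\sum_{j\in J}y_j\ell_j$ be a facet function with $\ell_j\ne0$ for all
$j\in J$. Each $|\ell_j|$ is invariant under $s\mapsto-s$. The functions with this
invariance form a space of dimension $2^{k-1}$, in which $\cQ(K_k)$ has
codimension $t_k-1$. Hence the vectors $\mu\in\R^J$ with
\[
Q_\mu:=\sum_{j\in J}\mu_j|\ell_j|\in\cQ(K_k)
\]
form a space of dimension at least $|J|-t_k+1$. For such a $\mu$ and small
$\varepsilon>0$, both functions
$f\pm\varepsilon(Q_\mu+\sum_j\mu_jy_j\ell_j)$ are non-negative by the criterion
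above. As $f$ is extreme, all entries of $\mu$ are equal. Thus $|J|-t_k+1\le1$.

(ii) Put $z_i=(1-s_1s_i)/2$ and $w=z_2+\dots+z_k$. The space $\cQ(K_k)$ consists of
the functions $\alpha+\sum_i\beta_iz_i+\sum_{i<j}\gamma_{ij}z_iz_j$, with indices
in $\{2,\dots,k\}$. It contains the non-negative function $q=(w-1)(w-2)$. If a
member vanishes whenever $w\in\{1,2\}$, then $\beta_i=-\alpha$ and
$\gamma_{ij}=\alpha$. So every member vanishing at the zeros of $q$ is a multiple
of $q$.

We index the outer nodes by the vectors $\sigma\in\{\pm1\}^k$ with $\sigma_1=1$ and
$q(\sigma)>0$. There are $2^{k-1}-(k-1)-\binom{k-1}2=t_k$ of them. Let
$\delta_\sigma$ be the indicator function of $\{\sigma,-\sigma\}$, so that
$q=\sum_\sigma q(\sigma)\delta_\sigma$, and let
\[
\ell_\sigma(s)=(k-3)s_1-\sum_{i=2}^k\sigma_is_i .
\]
If $s_1s_i\ne\sigma_i$ holds for exactly $j$ indices $i\ge2$, then
$s_1\ell_\sigma(s)=2(j-1)$. Therefore
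\begin{equation}\label{eq:abs}
|\ell_\sigma|=s_1\ell_\sigma+4\delta_\sigma .
\end{equation}
Moreover, $\ell_\sigma$ vanishes at the $k-1$ linearly independent vectors that
arise from $\sigma$ by negating one of $\sigma_2,\dots,\sigma_k$. Consider
\[
f=4q+\sum_\sigma q(\sigma)(s_1+y_\sigma)\ell_\sigma
 =\sum_\sigma q(\sigma)\bigl(|\ell_\sigma|+y_\sigma\ell_\sigma\bigr).
\]
The first expression shows that $f\in\cQ(K^+_{k,t_k})$, and the second that
$f\ge0$. Clearly $f$ depends on every $y_\sigma$.

To see that $f$ is extreme, we show that any member
$g=Q'+\sum_\sigma y_\sigma\ell'_\sigma$ of $\cQ(K^+_{k,t_k})$ vanishing at the
zeros of $f$ is a multiple of $f$. Every $s$ extends to a zero of $f$, and
$y_\sigma$ may be chosen freely if $\ell_\sigma(s)=0$. In that case
$\ell'_\sigma(s)=0$ follows. Hence $\ell'_\sigma=\mu_\sigma\ell_\sigma$ for some
$\mu_\sigma\in\R$, and then $Q'=\sum_\sigma\mu_\sigma|\ell_\sigma|$. By
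\eqref{eq:abs}, the function $\sum_\sigma\mu_\sigma\delta_\sigma$ lies in
$\cQ(K_k)$. It vanishes at the zeros of $q$, so it equals $cq$ for some $c$. Thus
$\mu_\sigma=cq(\sigma)$ and $g=cf$.
\end{proof}

\begin{prop}\label{prop:four}
In a $4$-connected graph $G$ on $n$ nodes, every pair of nodes is covered. In
particular, $\varphi(G)\ge\binom n2$.
\end{prop}

\begin{proof}
We only need to consider non-adjacent nodes $u,v$. Take four internally disjoint
paths between them, contract the interior of each to one node, and delete all
nodes outside the paths. If two of the four new nodes are non-adjacent, then $u$
and $v$ lie on an induced $4$-cycle. Otherwise they are the outer nodes of
$K^+_{4,2}$, and $t_4=2$. Now apply Theorem~\ref{thm:BM}(i) or
Proposition~\ref{prop:split}(ii), followed by Lemmas~\ref{lem:minor}
and~\ref{lem:count}.
\end{proof}

\section{Large Node Sets in Highly Connected Graphs}\label{sec:structure}

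This section is purely graph-theoretic. Throughout, $k\ge5$ is fixed, $G=(V,E)$ is
$k$-connected, and $X\subseteq V$. The integers whose existence we assert may
depend on $k$, but never on $G$ or $X$.

A \emph{hub} for a set $T\subseteq V$ is a connected subset of $V\setminus T$ that
is adjacent to every node of $T$. Our goal is the following.

\begin{thm}\label{thm:structure}
For every $m\ge1$ there is an $N$ such that, if $|X|\ge N$, some $m$-set
$T\subseteq X$ has one of the following properties:
\begin{enumerate}[(a)]
\item $T$ has $k$ disjoint hubs;
\item $T$ has two disjoint hubs and lies on a cycle that avoids both;
\item $T$ lies on an induced cycle of $G$.
\end{enumerate}
\end{thm}

The proof distinguishes whether $X$ is spread along a chain of small separations
or attached to a large grid. Either case leads to (a), to (b), or to an auxiliary
configuration, which we treat first.

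\mypar{Double Rings}

\begin{defi}
A \emph{double ring} with distinct \emph{roots} $r_1,\dots,r_m$, where $m\ge3$ and
indices are taken modulo $m$, consists of node sets $L_i,L'_i,Y_i$ for $i\in[m]$
and a node set $O$. These sets are pairwise disjoint, contain no root, and satisfy
the following for every $i$:
\begin{enumerate}[(R1)]
\item the \emph{links} $L_i$ and $L'_i$ are connected, and each is adjacent to
$r_i$ and to $r_{i+1}$;
\item $O$ is connected, and some path from $r_i$ to $O$ has all its inner nodes in
$Y_i$;
\item some path from $L_{i-1}\cup L'_{i-1}$ to $L_i\cup L'_i$, called a
\emph{bypass} of $r_i$, has all its inner nodes in $Y_i$.
\end{enumerate}
\end{defi}

The paths in (R2) and (R3) may intersect. Adding the inner nodes of the paths in
(R2) to $O$ gives a hub $O^*$ for the roots that avoids all links.

If $m\ge4$, we can \emph{drop} a root $r_i$. We merge its bypass with the two links
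that it joins, merge $r_i$ with the other two links next to it, and discard the
rest of $Y_i$. The result is a double ring on the remaining roots.

\begin{lem}\label{lem:ring}
Among the roots of a double ring with $(2m+2)(m^2+2)$ roots, there are $m$ that
satisfy (b) or (c).
\end{lem}

\begin{proof}
Divide the roots into $2m+2$ groups of $g=m^2+2$ consecutive roots. The
\emph{stretch} of a group is the union of its roots and of the $2(g-1)$ links
between them. A root that is neither first nor last in its group is \emph{inner}.
An inner root is \emph{skipped} if an edge of $G$ joins the part of the stretch
before it to the part after it.

\emph{Case 1: every group has a skipped root.} Keep one skipped root per group,
drop all others, and renumber. Now every root has a bypass consisting of one
edge. Name the links so that, for $2\le i\le2m+1$, this edge joins $L_{i-1}$ to
$L_i$ or $L'_{i-1}$ to $L'_i$. Let $I$ be the set of indices of the second kind. By
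symmetry we may assume $|I|\ge m$. Then
\[
L'_1\cup\dots\cup L'_{2m+1}\cup\{r_i:2\le i\le2m+1,\ i\notin I\}
\]
and $O^*$ are disjoint hubs for $\{r_i:i\in I\}$. A cycle avoiding both runs
through $r_1,L_1,\dots,L_{2m+1},r_{2m+2},L_{2m+2}$. It passes from $L_{i-1}$ to
$L_i$ through $r_i$ if $i\in I$, and along the bypass otherwise. This gives (b).

\emph{Case 2: some group has no skipped root.} Drop all roots outside this group
and call the remaining ones $r_1,\dots,r_g$. Say that an inner root $r_i$ is
\emph{touched} if $L_g$ is adjacent to $\{r_i\}\cup L_i$.

Suppose that $m$ inner roots are touched. The union of $L_g$ and all links $L_i$
adjacent to it is a hub for them, and $O^*$ is a second one. The links $L'_i$ yield
a cycle through all roots that avoids both hubs. This gives (b).

Otherwise, $m$ consecutive ones among the $m^2$ inner roots are untouched. Let $P$
be a shortest path from $r_1$ to $r_g$ in the subgraph induced by the roots and
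$L_1,\dots,L_{g-1}$. It is an induced path. Since no root is skipped, it visits all
roots in order and runs in $L_i$ between $r_i$ and $r_{i+1}$. So the subpath
between the first and the last of our $m$ untouched roots has no neighbor in $L_g$.
Extend it along $P$ in both directions up to the first nodes with a neighbor in
$L_g$. These exist because $r_1$ and $r_g$ have such neighbors. Join the two nodes
by a shortest path with inner nodes in $L_g$. The resulting cycle is induced,
which gives (c).
\end{proof}

We call a subset of $X$ \emph{good} if it satisfies (a) or (b), or if it is the set
of roots of a double ring. It remains to find large good sets.

\mypar{Tubes}

\begin{defi}
A \emph{tube} of length $h$ and width $q$ consists of
\begin{itemize}
\item separations $(A_0,B_0)\le\dots\le(A_h,B_h)$ of order $q$, with separators
$S_0,\dots,S_h$;
\item disjoint paths $R_1,\dots,R_q$ from $S_0$ to $S_h$, called \emph{rails};
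\item a \emph{root} $r_i\in X$ in each \emph{cell}
$D_i=V\setminus(A_{i-1}\cup B_i)$, for $i\in[h]$.
\end{itemize}
\end{defi}

Each rail meets each $S_i$ in exactly one node. Its earlier nodes lie in
$A_i\setminus B_i$ and its later nodes in $B_i\setminus A_i$. We call its subpath
from $S_{i-1}$ to $S_i$ its \emph{$i$-th segment}. Segments, and even whole rails,
may be single nodes. The cells are pairwise disjoint, and all neighbors of $D_i$
outside $D_i$ lie in $S_{i-1}\cup S_i$.

A tangle \emph{points to $X$} if none of its members $(A,B)$ has $X\subseteq A$. The
first half of the next proof adapts the usual argument relating tangles to
tree-width, cf.~\cite[Chapter~12]{Die18}.

\begin{lem}\label{lem:findtube}
For all $\theta,h\ge1$ there is an $N$ such that the following holds. If $|X|\ge N$
and no tangle of order $\theta$ points to $X$, then there is a tube of length $h$
and width at most $3\theta$.
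\end{lem}

\begin{proof}
By a \emph{chain} we mean an increasing sequence of separations $(A,B)$ along which
the sets $X\cap A$ increase strictly. We first build a long chain of separations of
order at most $3\theta$, starting with $(\emptyset,V)$.

Let $(A,B)$ be the current separation, $S=A\cap B$, and $p=|X\setminus A|$. We claim
that some $(A',B')\ge(A,B)$ has order less than $3\theta$ and satisfies
$|X\setminus A'|\ge(p-\theta)/2$. This is trivial unless $|S|=3\theta$. In that case
it suffices to find a separation $(C,D)$ of order less than $\theta$ with
\[
|S\cap C|\ge\theta\qquad\text{and}\qquad|X\setminus(A\cup C)|\ge(p-\theta)/2,
\]
because the separator of $(A\cup C,B\cap D)$ lies in $(S\setminus C)\cup(C\cap D)$.
If some separation of order less than $\theta$ has at least $\theta$ nodes of $S$ on
each side, then one of its two orientations will do. Otherwise, the separations
$(D,C)$ of order less than $\theta$ with $|S\cap D|<\theta$ form a tangle. By
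assumption one of them has $X\subseteq D$. Then $|X\cap C|<\theta$, and $(C,D)$ will
do. This proves the claim.

Adding a node of $X\setminus A'$ to $A'$ gives the next member of the chain. For
large $N$, the chain becomes as long as we wish.

Next we show, by induction on $w$, that a sufficiently long chain of separations of
order at most $w$ yields a tube of length $h$ and width at most $w$. Cut the chain
into disjoint runs of $h(w+1)+1$ consecutive members. Suppose that the first and
the last separator of some run are joined by $w$ disjoint paths, as is always the
case for $w=0$. Then all members of this run have order $w$. Keep every $(w+1)$-st
of them. Each of the new sets $A_i\setminus A_{i-1}$ contains $w+1$ nodes of $X$, one
of which lies outside $S_i$. So we have a tube. If there is no such run,
Lemma~\ref{lem:menger} provides a separation of order less than $w$ between the
first and last member of every run. These separations form a chain, and induction
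applies.
\end{proof}

\begin{lem}\label{lem:tube}
For all $m\ge3$ and $w$ there is an $h$ such that every tube of length $h$ and width
at most $w$ yields a good $m$-set.
\end{lem}

\begin{proof}
Let $q$ be the width. Since $S_1$ separates $r_1$ from $r_2$, we have $q\ge k$.

\emph{Step 1: a uniform subtube.} Let $\mathcal F_i^-$ be the set of graphs on $[q]$
that have a model in $G[A_i]$ in which, for each $j$, the branch set of $j$ contains
the node of $R_j$ in $S_i$. Define $\mathcal F_i^+$ in the same way with $G[B_i]$.
Extending branch sets along the rails shows that $\mathcal F_i^-$ increases and
$\mathcal F_i^+$ decreases with $i$. The number of changes is bounded in terms of
$w$. After passing to a long subtube of consecutive cells, whose length we again
call $h$, we may assume that neither set depends on $i$.

\emph{Step 2: a fan in each cell.} Fix $i$. For $J\subseteq[q]$ let
\[
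W_J=S_{i-1}\cup S_i\cup\bigcup_{j\notin J}V(R_j).
\]
Call $J$ \emph{usable} if $r_i\notin W_J$ and there is a fan of size $2|J|$ from $r_i$
to $W_J$ whose ends are the first and last nodes of the $i$-th segments of the rails
$R_j$, $j\in J$. If $r_i$ lies on no rail, then $\emptyset$ is usable. If it lies on
$R_j$, then $\{j\}$ is usable.

Choose a usable set $J$ of maximum size subject to $|J|\le2$. By
Lemma~\ref{lem:fan}, there is a fan $F_i$ of size $k$ from $r_i$ to $W_J$ that has
the $2|J|$ prescribed ends. Apart from its ends, it lies in $D_i$. Its $k-2|J|$
\emph{extra} legs end on the $i$-th segments of rails $R_j$ with $j\notin J$.

If $|J|\le1$, the extra legs end on distinct rails. Indeed, two extra legs ending on
$R_j$ could be prolonged along $R_j$ in opposite directions, and $J\cup\{j\}$ would be
usable.

As $h$ is large, we can select $m$ cells with the same set $J$ and the same set of
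rails receiving extra legs. Let $T$ be the set of their roots. Each receiving rail,
together with the extra legs ending on it and without the nodes of $T$, is a hub for
$T$. These hubs are disjoint.

If $J=\emptyset$, we have (a). If $J=\{j\}$, there are $k-2\ge3$ hubs. In every
selected cell, replace the segment of $R_j$ by the two prescribed legs. This gives a
path through $T$ that avoids the hubs. Closing its subpath between the first and the
last node of $T$ through one of the hubs gives (b).

So we may assume that $J=\{1,2\}$. Since $k\ge5$, some rail, say $R_3$, receives an
extra leg in every selected cell.

\emph{Step 3: closing up $R_1$ and $R_2$.} We claim that there are two disjoint
connected sets, each containing one of the two first nodes and one of the two last
nodes of $R_1,R_2$, such that all their other nodes in $B_0\cap A_h$ lie on
$R_4,\dots,R_q$.

Let $D_i$ be the first selected cell, and let $v_j$ be the node of $R_j$ in $S_i$. The
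segments of $R_1$ and $R_2$ in selected cells have positive length. Hence these two
rails start in $A_i\setminus B_i$ and end in $B_i\setminus A_i$. Form a graph
$\hat G$ from disjoint copies of $G[A_i]-v_3$ and $G[B_i]-v_3$ by identifying the two
copies of $v_j$ for every $j\ge4$. For $j=1,2$, denote the copies of $v_j$ by $v_j^-$
and $v_j^+$, respectively.

No single node $x$ of $\hat G$ meets all paths from $\{v_1^-,v_2^-\}$ to
$\{v_1^+,v_2^+\}$. Indeed, $x$ misses the part of $R_1$ or of $R_2$ up to $S_i$, and it
misses the part of $R_1$ or of $R_2$ from $S_i$ on. The outer ends of these two parts
are joined by a path in $G-\{v_1,v_2,v_3,x\}$, because $G$ is $5$-connected, and this
path is also a path of $\hat G-x$. By Menger's theorem, $\hat G$ contains two disjoint
paths from $\{v_1^-,v_2^-\}$ to $\{v_1^+,v_2^+\}$.

Cut these two paths at the copies of the nodes of $S_i$. Let $H^-$ be the graph on
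$[q]$ that records which pairs $v_j,v_{j'}$ are joined by a piece in $G[A_i]$, and
define $H^+$ likewise for $G[B_i]$. Then $H^-\in\mathcal F_i^-=\mathcal F_0^-$ and
$H^+\in\mathcal F_i^+=\mathcal F_h^+$. Let $U_j^-\subseteq A_0$ and $U_j^+\subseteq B_h$
be the branch sets of corresponding models. The sets
\[
U_1^-,\ U_2^-,\ U_1^+,\ U_2^+,\qquad U_j^-\cup V(R_j)\cup U_j^+\quad(j\ge4)
\]
are connected. They are pairwise disjoint, since a node of $A_0\cap B_h$ lies in all
separators and therefore forms a rail by itself. Let them represent
$v_1^-,v_2^-,v_1^+,v_2^+$, and $v_j$, respectively. For each of the two paths, take the
union of the sets representing its separator nodes. These two unions prove the claim.

\emph{Step 4: the double ring.} In every selected cell, replace the segments of $R_1$
and $R_2$ by the four prescribed legs, and remove the root. Between consecutive nodes
of $T$ this leaves two paths, which we take as links. The two initial and the two final
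paths, joined by the sets from Step~3, form the last pair of links. Let $O=V(R_3)$. For
the root of a selected cell $D_i$, let its set $Y$ consist of the nodes of $D_i$ that
lie neither on the four prescribed legs nor on $R_3,\dots,R_q$.

These sets are pairwise disjoint, and (R1) holds. The extra leg to $R_3$ gives (R2).
One of the original $i$-th segments of $R_1$ and $R_2$ avoids $r_i$. A minimal subpath of
it from the links before $r_i$ to the links after $r_i$ gives (R3). So $T$ is good.
\end{proof}

\mypar{Tangles}
If a tangle of large order points to $X$, we attach many nodes of $X$ to a grid by fans
of size $k$. The next lemma makes these fans almost disjoint.

Its proof uses a standard fact. Given $a$, let $e_1,\dots,e_b$ be sufficiently many, not
necessarily distinct, nodes of a connected graph. Then one of the following exists:
\begin{itemize}
\item a \emph{star}: a node $z$ and paths from $z$ to $e_i$ for $a$ different indices $i$,
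disjoint apart from $z$;
\item a \emph{pairing}: $a$ disjoint pairs $\{i,j\}$ of indices and disjoint paths joining
$e_i$ to $e_j$ for these pairs.
\end{itemize}
To see this, attach a new leaf at $e_i$ for each $i$, and take a minimal tree containing
the new leaves. A node of degree at least $a$ gives a star. If there is none, the tree has
a path with $2a$ inner nodes of degree at least three. From each of them a branch leads to
a leaf, and we pair up consecutive branches.

\begin{lem}\label{lem:pack}
For all $d\in[k]$ and $m\ge1$ there is an $N$ such that the following holds. Let
$S\subseteq V$, and suppose that there are $N$ disjoint paths from $X\setminus S$ to $S$.
Then there are a set $Z$ with $|Z|<d$ and $m$ fans of size $d$ from distinct nodes of $X$
to $S\cup Z$ that are disjoint outside $Z$ and that all have every node of $Z$ as an end.
\end{lem}

\begin{proof}
For $d=1$, stop each path at its first node in $S$. Now let $d<k$. By induction, take a
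set $Z$ and fans $F_1,\dots,F_M$ of size $d$ as in the statement, where $M$ is large. Let
$E_i$ be the set of ends of $F_i$, and let $Y_i=V(F_i)\setminus E_i$.

For $i=1,\dots,M$ in turn, apply Lemma~\ref{lem:fan} to $F_i$ and the current set
$S\cup Z\cup\bigcup_{j\ne i}Y_j$. This gives a fan $F'_i$ whose ends are $E_i$ and one
further node $e_i$. Add all nodes of $F'_i$ except its ends to $Y_i$. The sets $Y_i$ remain
connected, pairwise disjoint, and disjoint from $S\cup Z$.

At the end, call the sets $\pi_j=Y_j\cup(E_j\setminus Z)$, and the singletons formed by the
remaining nodes of $S\setminus Z$, \emph{parts}. Parts are connected, pairwise disjoint, and
disjoint from $Z$. Each contains at least one node of $S$, because $|Z|<d$, and at most $k$.
The fan $F'_i$ lies in $\pi_i\cup Z\cup\{e_i\}$, and $e_i$ lies in a part
$\tau_i\ne\pi_i$. As $M$ is large, there are many indices $i$ for which the $\tau_i$ are
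pairwise distinct, or many for which they coincide.

In the first case, the relation $\tau_i=\pi_j$ defines a graph of maximum degree two on these
indices. Keep a third of them that are independent in this graph. For each kept $i$, prolong
the leg ending in $e_i$ within $\tau_i$ until it first meets $S$. The resulting fans are as
required.

In the second case, apply the fact above with $a=m+k$ inside the common part $\tau$. Suppose
that it gives a star with center $z$. Discard the at most $k$ paths that meet
$S\setminus\{z\}$, prolong the legs along the other paths, and add $z$ to $Z$. Suppose instead
that it gives a pairing. For each pair $\{i,j\}$, keep $F'_i$ and discard $F'_j$. Prolong the
leg ending in $e_i$ along the path to $e_j$, and then through the adjacent part $\pi_j$,
stopping at the first node of $S$. Either way we obtain $m$ fans of size $d+1$ as required.
\end{proof}

The way in which separations are pushed forward in the next proof is borrowed from
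Diestel's proof of the path-width theorem \cite{Die95}.

\begin{lem}\label{lem:tangle}
For every $m\ge k$ there is a $\theta$ such that a good $m$-set exists whenever some tangle
of order $\theta$ points to $X$.
\end{lem}

\begin{proof}
Choose $M$ large in terms of $m$ and $k$. Let $N\ge M$ be as in Lemma~\ref{lem:pack} for $M$
fans of size $k$. Choose $\theta>2(k+1)N$ so large that Theorem~\ref{thm:grid} applies for all
$p\le2(k+1)N$ with $g=p+6$. Let $\cT$ be a tangle of order $\theta$ that points to $X$.

\emph{Step 1: pushing separations.} Call $(A,B)\in\cT$ \emph{tight} if every strictly greater
member of $\cT$ has larger order. Since $G$ is connected, $(\emptyset,V)$ is tight.

Let $(A,B)$ be tight of order $p<\theta-1$, and let $v\in V\setminus A$. Then
$(A\cup\{v\},B)\in\cT$, because $G[A]\cup G[B]=G$. Choose a maximal member
$(A',B')\ge(A\cup\{v\},B)$ of $\cT$ among those of order at most $p+1$. It is tight, and by
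tightness of $(A,B)$ its order is $p+1$. Every separation of order less than $\theta$ below
$(A',B')$ belongs to $\cT$. So, again by tightness of $(A,B)$, Lemma~\ref{lem:menger} gives
$p+1$ disjoint paths in $G[B\cap A']$ from $(A\cap B)\cup\{v\}$ to $A'\cap B'$.

We call the passage from $(A,B)$ to $(A',B')$ \emph{inserting} $v$. Start with $(\emptyset,V)$
and concatenate the paths obtained along the way. After $p$ insertions we have a tight
separation $(A,B)$ of order $p$ and disjoint paths in $G[A]$ from the inserted nodes to its
separator.

\emph{Step 2: fans to a tight separator.} Insert a node $r\in X\setminus A$, which exists
because $\cT$ points to $X$. Then, as long as $r$ lies in the current separator, but at most $k$
times, insert a neighbor of $r$. A neighbor outside $A$ exists, since otherwise
$(A,B\setminus\{r\})$ would be a member of $\cT$ contradicting tightness. Repeat this for $2N$
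nodes $r$. Let $(A,B)$ be the final separation, $S$ its separator, and $p=|S|\le2(k+1)N$.

We claim that there are a set $Z$ with $|Z|<k$ and $M$ fans of size $k$ in $G[A]$ from distinct
nodes of $X$ such that the fans are disjoint outside $Z$, each has all nodes of $Z$ as ends, and
all other ends lie in $S$. If $N$ of the nodes $r$ lie in $A\setminus B$, apply
Lemma~\ref{lem:pack} with these nodes in place of $X$. Its fans cannot leave $A$, because they
meet $S$ only in their ends. Otherwise, $N$ of the nodes $r$ lie in $S$. They have been in the
separator ever since their insertion, so $k$ neighbors were inserted for each of them. The paths
from these neighbors prove the claim with $Z=\emptyset$.

\emph{Step 3: the grid.} Suppose that some $(C,D)\in\cT$ of order less than $p$ has
$S\subseteq C$. Then the separator of $(A\cup C,B\cap D)$ lies in $C\cap D$. This separation
belongs to $\cT$, since $G[A]\cup G[C]\cup G[B\cap D]=G$. This contradicts tightness. So
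Theorem~\ref{thm:grid} applies to $S$.

The first $p$ branch sets of the first row contain one node of $S$ each. The union of all other
branch sets is connected, avoids $S$, and contains the last column. By
Theorem~\ref{thm:grid}(ii), it lies in $B\setminus A$. In each of the first $p$ branch sets, take a
path from its node of $S$ to a neighbor of the branch set below. Add this path, without its first
node, to the branch set below. The added nodes lie in $B\setminus A$ as well. Now discard the
first row and renumber the rows.

We obtain a model in $G[B\setminus A]$ of a grid with five rows and $p$ columns, and a numbering
of $S$ by $[p]$, such that node $x$ of $S$ is adjacent to the branch set in row $1$ and column $x$.
We treat the branch sets as single nodes. This is harmless, since hubs, cycles through roots, and
double rings survive when these nodes are expanded again.

\emph{Step 4: sorting the legs.} Let $d=k-|Z|$. Let $r_i$ be the starting node of the $i$-th fan,
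and let $x_{i,1}<\dots<x_{i,d}$ be its ends outside $Z$, regarded as column numbers. By Ramsey's
theorem we can keep $m$ fans such that, for $i<i'$, the order of $x_{i,j}$ and $x_{i',j'}$ depends
only on $(j,j')$. In particular, each sequence $(x_{i,j})_i$ is monotone. Let
$T=\{r_1,\dots,r_m\}$.

Cut $[d]$ between $j$ and $j+1$ whenever $x_{i,j}<x_{i',j+1}$ for all $i,i'$. We call the resulting
intervals \emph{blocks}. Different blocks occupy disjoint intervals of columns. If $j$ and $j+1$
are in the same block, then $x_{i,j+1}<x_{i',j}$ holds for all $i<i'$ or for all $i>i'$.
Accordingly, all sequences of a block increase, or all decrease. For an increasing block
$\{j+1,\dots,j+b\}$ we have
\[
x_{1,j+b}<x_{2,j+b-1}<\dots<x_{b,j+1},
\]
and therefore $x_{i,j+b}<x_{i+1,j+1}$ for all $i<m$. Thus the legs of the block reach the grid fan
by fan. For a decreasing block the same holds with the order of the fans reversed.

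From now on, legs are understood without their roots. Each $z\in Z$ gives a hub for $T$, formed by
the legs ending in $z$. Each block gives a hub, formed by its legs and by row $1$ in its interval
of columns. These hubs are disjoint. If $b$ is the maximum size of a block, there are at least
$k/b$ of them. For $b=1$ we have (a).

\emph{Step 5: routing in a largest block.} Let $b\ge2$, and give up the hub of one block of size
$b$. We may assume that this block is increasing, and we renumber its legs as $1,\dots,b$. Let
$P_a(x,y)$ be the grid path that descends from row $1$ to row $a$ in column $x$, follows row $a$ to
column $y$, and ascends to row $1$. All grid paths below stay within the columns of our block.

If $b=2$, its legs, the roots, the paths $P_1(x_{i,2},x_{i+1,1})$ for $i<m$, and
$P_2(x_{1,1},x_{m,2})$ form a cycle. Since $k\ge5$, at least two hubs remain, and we have (b).

If $b\in\{3,4\}$, the first and third legs, the roots, the paths $P_1(x_{i,3},x_{i+1,1})$ for $i<m$,
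and $P_3(x_{1,1},x_{m,3})$ form a cycle. The second legs and the paths $P_2(x_{i,2},x_{i+1,2})$ for
$i<m$ form a hub avoiding it. Since $k\ge5$, another hub remains, and we have (b).

If $b\ge5$, we obtain a double ring. Let $L_i$ consist of leg $5$ of $r_i$, leg $1$ of $r_{i+1}$, and
a grid path. Let $L'_i$ consist of leg $4$ of $r_i$, leg $2$ of $r_{i+1}$, and a grid path. These
grid paths are
\[
\begin{array}{lll}
P_1(x_{i,5},x_{i+1,1})\text{ in }L_i, & P_2(x_{i,4},x_{i+1,2})\text{ in }L'_i & \text{for }i<m,\\[2pt]
P_5(x_{1,1},x_{m,5})\text{ in }L_m, & P_4(x_{1,2},x_{m,4})\text{ in }L'_m. &
\end{array}
\]
Let $O$ be row $3$ from column $x_{1,3}$ to column $x_{m,3}$. Let $Y_i$ consist of leg $3$ of $r_i$
and the nodes of rows $1$ and $2$ strictly between the columns $x_{i,2}$ and $x_{i,4}$. These sets
are pairwise disjoint and satisfy (R1). Leg $3$ and its column give (R2), and row $1$ from $x_{i,2}$
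to $x_{i,4}$ gives (R3). So $T$ is good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $m'=\max\{k,(2m+2)(m^2+2)\}$. Take $\theta$ from Lemma~\ref{lem:tangle} for $m'$, then $h$ from
Lemma~\ref{lem:tube} for $m'$ and $w=3\theta$, and then $N$ from Lemma~\ref{lem:findtube}. Whether or
not a tangle of order $\theta$ points to $X$, there is a good $m'$-set. Properties (a) and (b) pass
to subsets. In the case of a double ring, drop surplus roots and apply Lemma~\ref{lem:ring}.
\end{proof}

\section{The Minimum Number of Facets}\label{sec:main}

In this section, we turn the configurations of Theorem~\ref{thm:structure} into facets and count
them. Configuration (c) is handled by Theorem~\ref{thm:BM}(i). For the other two we have to allow
for arbitrary additional edges.

\begin{lem}\label{lem:a}
For every $k\ge4$ there is an $m$ such that, in any graph, every $m$-set $T$ with $k$ disjoint hubs
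contains a covered $t_k$-set.
\end{lem}

\begin{proof}
By Ramsey's theorem, we may assume that $T$ contains a clique on $2t_k+1$ nodes or an independent
set of $t_k+k$ nodes. Such a clique has a spanning bicycle odd wheel. It is therefore covered, by
Theorem~\ref{thm:BM}(ii) and Lemma~\ref{lem:minor}.

Given the independent set, add a different one of its nodes to each hub. This makes the hubs
pairwise adjacent. Contract each hub to one node, and delete everything except these $k$ nodes and
the remaining $t_k$ independent nodes. The result is $K^+_{k,t_k}$, so
Proposition~\ref{prop:split}(ii) and Lemma~\ref{lem:minor} apply.
\end{proof}

\begin{lem}\label{lem:b}
Let $t\ge1$, and let $T$ be a set of $4t+8$ nodes that has two disjoint hubs and lies on a cycle
avoiding both. Then $T$ contains a covered $t$-set.
\end{lem}

\begin{proof}
Mark every second node of $T$ along the cycle. Contract each path of the cycle strictly between two
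consecutive marked nodes to one node. Contract the hubs to nodes $u$ and $v$, and delete all nodes
outside the cycle and the hubs. We obtain a cycle $C$ with $2t+4$ marked nodes, and every node of $C$
is adjacent to $u$ and to $v$.

If $C$ is induced, we are done by Theorem~\ref{thm:BM}(i) and Lemma~\ref{lem:minor}. Otherwise, a
chord and one of its two arcs form a cycle $C'$ with at least $t+2$ marked nodes. Contract a node of
$C$ outside $C'$ into $u$, which makes $u$ and $v$ adjacent. If $C'$ has even length, contract one of
its edges. After deleting the remaining nodes of $C$ outside $C'$, we have a graph with a spanning
bicycle odd wheel. At least $t$ of its marked nodes were not involved in any contraction. They are
covered by Theorem~\ref{thm:BM}(ii) and Lemma~\ref{lem:minor}.
\end{proof}

Suppose that $G$ has $n\ge N$ nodes and that every $N$-set contains a covered $t$-set. Each $t$-set
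lies in $\binom{n-t}{N-t}$ of the $N$-sets. Hence Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:average}
\varphi(G)\ge\binom nN\Big/\binom{n-t}{N-t}=\binom nt\Big/\binom Nt .
\end{equation}
In particular, the size of $N$ affects only the constant factor and not the exponent.

\begin{thm}\label{thm:main}
For every $k\ge1$ there are constants $c_k,C_k>0$ such that, with $t_k=2^{k-1}-\binom k2$, the
following hold for all $n>k$:
\begin{enumerate}[(i)]
\item every $k$-connected graph $G$ on $n$ nodes satisfies $\varphi(G)\ge c_kn^{t_k}$;
\item the $k$-connected graph $K^+_{k,n-k}$ satisfies $\varphi(K^+_{k,n-k})\le C_kn^{t_k}$.
\end{enumerate}
\end{thm}

\begin{proof}
By adjusting the constants, we may assume that $n$ is large in terms of $k$.

(i) For $k\le3$ we have $t_k=1$ and use Proposition~\ref{prop:simple}. For $k=4$ we use
Proposition~\ref{prop:four}. Let $k\ge5$. Choose $m\ge4t_k+8$ large enough for Lemma~\ref{lem:a}, and
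take $N$ from Theorem~\ref{thm:structure}. Then every $N$-set contains a covered $t_k$-set: by
Lemma~\ref{lem:a} in case (a), by Lemma~\ref{lem:b} in case (b), and by Theorem~\ref{thm:BM}(i) in
case (c). The bound follows from \eqref{eq:average}.

(ii) By Proposition~\ref{prop:split}(i), every facet function of $K^+_{k,n-k}$ belongs to $\cQ(H)$ for
one of the $\binom{n-k}{t_k}$ subgraphs $H$ induced by the clique and $t_k$ outer nodes. It is extreme
in the smaller cone of non-negative members of $\cQ(H)$ as well. Therefore
\[
\varphi(K^+_{k,n-k})\le\binom{n-k}{t_k}\,\varphi(K^+_{k,t_k}).\qedhere
\]
\end{proof}

For $k\ge5$, configuration (a) is the only one that limits the size of the covered sets. Excluding it
by a forbidden minor rules out descriptions of polynomial size.

\begin{cor}\label{cor:superpoly}
For all $k\ge5$ and $a,t\ge1$ there is a $c>0$ such that every $k$-connected $K_{k,a}$-minor-free graph
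$G$ on $n$ nodes satisfies $\varphi(G)\ge cn^t$. In particular, $\varphi(G)$ grows faster than every
polynomial in $n$ on $5$-connected $K_6$-minor-free graphs.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:structure} with $m=\max\{a,4t+8\}$. Case (a) would give a $K_{k,a}$-minor. So
every $N$-set contains a covered $t$-set, by Lemma~\ref{lem:b} or Theorem~\ref{thm:BM}(i), and
\eqref{eq:average} applies. Finally, contracting four disjoint edges of $K_{5,5}$ gives $K_6$. Hence
$K_6$-minor-free graphs are $K_{5,5}$-minor-free.
\end{proof}

Connectivity five cannot be lowered in the last statement. The graphs $K^+_{4,m}$ are $4$-connected and
$K_6$-minor-free, and their cut polytopes have only $\mathcal O(m^2)$ facets.

\section{Conclusion}

For each fixed $k$, the graphs $K^+_{k,n-k}$ minimize the number of facets among all $k$-connected
graphs on $n$ nodes, up to a constant factor. In particular, clique-sums of order at most three
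already reach the highest connectivity at which linearly many facets are possible.

For $k\ge5$, our constant $c_k$ comes from Ramsey-type arguments and is very small. We have identified
the minimizers only for $k=1$. For $k=4$, our lower bound is $\binom n2$, whereas the formula in
\cite{DD16} gives about $64n^2$ facets for $K^+_{4,n-4}$.

\begin{question}
Let $k\ge4$ be fixed and $n$ large. Does $K^+_{k,n-k}$ have the fewest facets among all $k$-connected
graphs on $n$ nodes?
\end{question}

Our proof for $k\ge5$ covers some $t_k$ nodes of every large node set, while
Proposition~\ref{prop:four} covers every prescribed pair.

\begin{question}
What is the largest $t$ such that every set of at most $t$ nodes in every $k$-connected graph lies in
the support of a facet?
\end{question}

\end{document}
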